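\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Time-optimal removal of local dissipation\\ from unknown Lindbladian dynamics}
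\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown time-independent Lindbladian $\calL=-i[H,\cdot]+\calD$ on $n$ qubits is given through its channels $e^{t\calL}$. Its dissipation can be detected by twirling away the Hamiltonian. We show that one can also remove the dissipation and keep the Hamiltonian, using ideal gates, ideal ancillas and arbitrarily short queries. If the jump operators are $k$-local for a constant $k$ and the total jump rate is at most $\Gamma$, then $e^{-iHt}$ can be applied to an unknown state with diamond-norm error $\delta$ in total evolution time $O(t+n^k\Gamma t^2/\delta)$. The Hamiltonian is arbitrary, neither part of the generator is learned, and there is no threshold on the noise rate. We prove a matching lower bound whenever $\delta\le10^{-3}$ and $\Gamma t\ge2000\delta$. In the same range, a single unknown nonlocal jump operator can force time $\Omega(2^n\Gamma t^2/\delta)$, whereas any known dissipator with $r$ jump operators can be removed in time $O(r^2\Gamma t^2/\delta)$. For Hamiltonians that encode a Boolean oracle, local dissipation costs only a polynomial in $n$ as a factor in evolution time, plus a one-time term proportional to $\Gamma$.
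\end{abstract}

\tableofcontents

\section{Introduction}

Most algorithms that learn, test or exploit an unknown Hamiltonian assume access to the unitary $e^{-iHt}$. A device with Markovian noise supplies instead the channel $e^{t\calL}$ of a Lindblad generator \cite{GKS76,Lin76}. Cai \cite{Cai26} showed how to tell these situations apart. Rapid Pauli twirling cancels the Hamiltonian, whatever it is, and leaves the Pauli-diagonal part of the dissipator to be measured. That work also proposed using the separation of coherent and dissipative motion as a primitive for other tasks.

Twirling separates the two parts in one direction only, and it discards the part that we usually want. Once a test has reported dissipation, the next question is the following.
\begin{center}
\textit{Can we extract the noiseless evolution of an unknown Hamiltonian from its noisy evolution?}
\end{center}

There are good reasons for doubt. Fault-tolerant constructions protect gates that are known in advance, and an arbitrary $H$ has too many parameters to be learned first. Exact error correction cannot work either: if the error $Z_1$ is corrected, then so is the term $Z_1$ of the Hamiltonian. Existing methods purify a general unitary under global depolarizing noise at a cost exponential in $n$ \cite{NYM26}, or are specific to Boolean oracles \cite{SC26}.

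We show that the answer is yes for every Hamiltonian and every local dissipator, with polynomial overhead, and we determine the optimal evolution time. The protocol is a short circuit that is repeated around each query. The matching lower bound needs a new argument, because the standard bound from noisy metrology misses the factor $n^k$.

\subsection{Main results}

Write the generator as
\begin{equation}\label{eq:L}
\calL(\rho)=-i[H,\rho]+\underbrace{\sum_j L_j\rho L_j^\dagger-\tfrac12\{K,\rho\}}_{\calD(\rho)},\qquad K:=\sum_jL_j^\dagger L_j ,
\end{equation}
with traceless jump operators, so that $\calD$ and $[H,\cdot]$ are determined by $\calL$. We call $\|K\|$ the \emph{jump rate}. The dissipator is \emph{$k$-local} if each $L_j$ is a linear combination of Pauli strings of weight at most $k$. No bound on the degree is imposed.

We use the access model of \cite{Cai26,BCS26}. A protocol may apply $e^{\tau\calL}$ for any $\tau\ge0$ and may perform ideal operations with ancillas between queries. Its cost is the \emph{total evolution time} $T$, the sum of all query durations. The protocol knows upper bounds $\Gamma\ge\|K\|$ and $\Lambda\ge\|\calL\|_\diamond$. The second bound fixes the length of the queries and does not affect $T$.

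\begin{theorem}[Informal version of Theorems \ref{thm:main} and \ref{thm:lower}]\label{thm:informal}
Fix $k$ and let $n>k$. Let $H$ be an arbitrary unknown Hamiltonian and $\calD$ an unknown $k$-local dissipator with jump rate at most $\Gamma$. There is a protocol that implements $e^{-iHt}$ with diamond-norm error $\delta$ using total evolution time
\[
T=O\!\left(t+\frac{n^k\,\Gamma t^2}{\delta}\right).
\]
It makes $\lceil\Lambda^2T^2/\delta\rceil$ queries, each accompanied by $O(n^{k+1})$ gates. If $\delta\le10^{-3}$ and $\Gamma t\ge2000\delta$, then every protocol needs $T=\Omega(n^k\Gamma t^2/\delta)$ in the worst case, even if it is told $\calD$.
\end{theorem}

In general, $n^k$ is replaced by the size $R$ of a known set of Pauli strings whose span contains the jump operators. For example, take independent depolarizing noise of rate $\gamma$ on each qubit. In the corresponding range of parameters, the optimal time is then $\Theta(n^2\gamma t^2/\delta)$.

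The same circuit implements $e^{t(-ix[H,\cdot]+y\calD)}$ for any $x,y\in[0,1]$, with an extra $O(Rt)$ in the time bound. The two parts of the generator can therefore be rescaled independently. The choice $(x,y)=(0,1)$ isolates the whole dissipator, including the off-diagonal part that twirling erases.

Because the guarantee is in diamond norm, it composes.

\begin{corollary}\label{cor:algorithms}
Consider any algorithm that queries the forward evolution of an unknown Hamiltonian for total time at most $t$. Under the assumptions of Theorem \ref{thm:informal}, it can be run on the noisy evolution in total time $O(t+n^k\Gamma t^2/\delta)$, with its output changed by at most $\delta$ in trace distance.
\end{corollary}

So any problem about $H$ that can be solved in polynomial forward evolution time remains so under local noise of polynomial strength. We next show that some prior information about the noise is necessary, and that having few jump operators is not enough.

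\begin{theorem}[Informal version of Corollary \ref{cor:known} and Theorem \ref{thm:unknown}]
Let $n\ge2$, $\delta\le10^{-3}$ and $\Gamma t\ge2000\delta$. A known dissipator with $r$ jump operators, local or not, can be removed in time $O(r^2\Gamma t^2/\delta)$. Removing a dissipator with a single unknown nonlocal jump operator requires time $\Omega(2^n\Gamma t^2/\delta)$ in the worst case.
\end{theorem}

Finally, the quadratic dependence on $t$ is caused entirely by the low-weight terms of $H$. For a Boolean oracle these terms can be calibrated once, so polynomial speedups survive as well.

\begin{theorem}[Informal version of Theorem \ref{thm:linear} and Corollary \ref{cor:boolean}]
Let $\calD$ be unknown and $k$-local, with $k$ constant. The evolution under the Pauli terms of $H$ of weight greater than $2k$ can be implemented in time $O(n^{2k}t)$, for any noise rate and any error $\delta>0$. If $H$ is the Hamiltonian of a Boolean oracle, then any algorithm with $q\le2^n$ oracle calls can be simulated with constant error in evolution time $n^{O(k)}(q+\Gamma)$.
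\end{theorem}

All our optimality claims concern evolution time. We do not claim that the number of queries is optimal. It is quadratic in $T$, so the last theorem preserves Grover's speedup in evolution time but not in the number of control pulses.

\subsection{Technical overview}

\paragraph{Hiding the input behind a decoy.}
In each short step we send the input through the device with amplitude $\sqrt c$. With the remaining amplitude we send half of a maximally entangled pair. This slows every term of the Hamiltonian by the same factor $c$. Jumps hit the input at rate about $c\Gamma$, so nothing has been gained yet.

\paragraph{Undoing a jump without locating it.}
The environment does not record whether a jump hit the input or the decoy. The two possibilities remain in superposition, and the second is harmless. A small rotation merges the first into the second. This rotation depends only on the space in which the jump operators lie. It leaves an error amplitude $O(c)$ in each of $R$ directions, and it creates no spurious Hamiltonian. The effective generator is thus $-ic[H,\cdot]$ plus dissipation of rate $O(Rc^2\Gamma)$. Running it for time $t/c$ gives error $O(Rc\,\Gamma t)$.

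\paragraph{Counting jumps.}
For the lower bound, take a jump operator $B$ and the Hamiltonian $\lambda B^\dagger B$. To first order, this Hamiltonian is equivalent to a phase proportional to the number of $B$-jumps, and such a phase acts only on the environment. It can have the required effect on the output only if the expected number of $B$-jumps is large. A correct protocol reveals almost nothing about its input to the environment. It must therefore produce many $B$-jumps on one fixed input, for every choice of $B$. Summing over the choices gives the factor $R$.

The difficulty is that a failure event of probability $\delta$ may contain most of the jumps. We handle it by switching off the perturbation when the count reaches its $(1-\delta)$-quantile. This gives the factors $R$ and $1/\delta$ simultaneously, with no asymptotic limit and no logarithmic loss.

\subsection{Related work}

\paragraph{Testing and learning dissipation.}
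The detection test of \cite{Cai26} was made tolerant, and freed of the degree assumption, by Bao, Cai and Shang \cite{BCS26}. Our conversion of short queries into an effective evolution follows \cite{Cai26}. Learning algorithms \cite{ACGRY26,CY26} estimate coefficients of the generator. This leads to an efficient simulation when the Hamiltonian has a short description, which we do not assume. Romanov et al.\ \cite{RIG26} use error correction to reshape sparse Lindbladians, and learn the Hamiltonian terms outside the footprint of the dissipator at the Heisenberg limit.

\paragraph{Purifying unknown unitaries and oracles.}
Niwa, Yoshida and Murao \cite{NYM26} purify an unknown $d$-dimensional unitary followed by global depolarizing noise of strength $p$. They find the optimal cost $\Theta(d^2p/\delta)$ for infidelity $\delta$, to leading order in $p$. Our bound has the same scaling when all $d^2-1$ Pauli errors are allowed. Error filtration \cite{LHPGJ23} also routes an input through a black box in superposition, but relies on postselection.

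Shen and Choi \cite{SC26} distill Boolean oracles under independent depolarizing noise. Their weak queries trade signal strength for correctability, as ours do. For continuous-time Boolean oracles they obtain overhead $2^{\beta n}$, for any constant $\beta>0$, below a constant noise threshold \cite[Theorem 4$'$]{SC26}. Our results cover arbitrary Hamiltonians, have overhead polynomial in $n$, and need no threshold. On the other hand, their protocol also works with queries of fixed duration, and ours does not. The impossibility results of \cite{RS08,Tem14} concern nonlocal noise on the marked item and are consistent with both works.

\paragraph{Metrology and covariant codes.}
For a known Hamiltonian direction and known noise, exact correction preserves the signal precisely when that direction lies outside the Lindblad span \cite{DCS17,ZZPJ18}. See \cite{GZJD20} for several parameters. Theorem \ref{thm:linear} is a version of this construction that treats all Pauli directions outside the span at once.

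Inside the span, Zhou and Jiang \cite{ZJ20} use approximate codes in which a weak signal suffers second-order noise. Related mechanisms underlie approximate covariant codes \cite{Fai20} and the square-root law of covert communication \cite{BGT13}. Our recovery is a polar-decomposition recovery in the spirit of \cite{BK02}. What is new here is one explicit encoding that works for all Hamiltonians and all dissipators in a class, with error independent of the Hilbert-space dimension.

Compensating a Hamiltonian by a rotation of the environment is the standard route to metrological bounds \cite{DCS17,ZZPJ18}, and has been applied to covariant codes \cite{KD21,ZLJ21}. Those bounds use the worst-case jump rate. Our stopping argument replaces it by the rate that the protocol actually produces.

\subsection{Outlook}

\paragraph{Number of queries.}
We use first-order product formulas. We do not know whether a number of queries nearly linear in $T$ can be achieved with polynomial overhead in $n$.

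\paragraph{Known dissipators.}
For a known dissipator with $r$ jump operators, the worst-case factor multiplying $\Gamma t^2/\delta$ lies between $r$ and $r^2$, up to constants. We leave its exact order open.

\paragraph{Imperfect control and memory.}
Our analysis needs a noiseless interface and Markovian dynamics at short times. Noise attached to each pulse, and environments with memory, are not covered.

\section{Preliminaries}

Let $d=2^n$ and $\calP_n=\{I,X,Y,Z\}^{\otimes n}$. For $P,U\in\calP_n$ define $\chi(P,U)=\pm1$ by $UPU=\chi(P,U)P$. The average of $\chi(P,U)\chi(P',U)$ over $U$ is $\ind[P=P']$. The symbol $\|\cdot\|$ denotes the operator norm or the Euclidean norm.

\subsection{Superoperators}

The identity superoperator is $\calI$. A channel $\calC$ \emph{implements} a channel $\calE$ \emph{with error $\delta$} if $\frac12\|\calC-\calE\|_\diamond\le\delta$. Channels have diamond norm one. Duhamel's formula and Taylor's formula therefore give, for Lindbladians $\calL,\calL'$ and $t\ge0$,
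\begin{equation}\label{eq:basic}
\|e^{t\calL}-e^{t\calL'}\|_\diamond\le t\|\calL-\calL'\|_\diamond,
\qquad
\|e^{t\calL}-\calI-t\calL\|_\diamond\le\tfrac12t^2\|\calL\|_\diamond^2 .
\end{equation}

\subsection{Lindbladian dynamics}

A dissipator satisfies $\|\calD\|_\diamond\le2\|K\|$. It does not change if its jump operators are replaced by unitary linear combinations of them. Adding multiples of $I$ to the jump operators changes it by a commutator with a Hermitian operator.

\begin{definition}
Let $\calA\subseteq\calP_n\setminus\{I\}$ be nonempty. A dissipator is \emph{supported on $\calA$} if its jump operators lie in the span of $\calA$. We write $\calA^2$ for the set of Pauli strings proportional to a product of two elements of $\calA\cup\{I\}$.
\end{definition}

A $k$-local dissipator is supported on the $\sum_{j=1}^k3^j\binom nj=O(n^k)$ strings of weight between $1$ and $k$. In that case $\calA^2$ consists of the strings of weight at most $2k$.

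A \emph{protocol} applies finitely many queries $e^{t_1\calL},\ldots,e^{t_Q\calL}$ to an $n$-qubit register. Before, between and after them it applies arbitrary channels to this register and a finite ancilla. Parallel queries can be made one after another. Adaptively chosen durations can be approximated arbitrarily well in this model: round them down to a fine grid, cut them into equal slices, and pad with queries on a dummy register.

\subsection{A triangle inequality}

For vectors of norm at most one, let
\[
\dist(u,v):=|1-\langle u|v\rangle|^{1/2}.
\]
This quantity is invariant under isometries and satisfies $\|u-v\|^2\le2\,\dist(u,v)^2$. It is more sensitive to phases than the norm distance, which is why we use it.

\begin{lemma}[{\cite[Proposition 5.1.2]{Rud80}}]\label{lem:triangle}
For $u,v,w$ in the closed unit ball of a complex Hilbert space, $\dist(u,w)\le\dist(u,v)+\dist(v,w)$.
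\end{lemma}

\section{A decoy primitive}\label{sec:primitive}

We describe the basic step for a general space of jump operators.

\begin{definition}
A \emph{frame} consists of a state $\sigma$ on $\C^d$ and operators $F_1,\ldots,F_R$, with $R\ge1$, such that
\[
\Tr(\sigma F_a)=0,\qquad \Tr(\sigma F_a^\dagger F_b)=\ind[a=b].
\]
Its \emph{width} is $\kappa:=\|\Omega\|$, where $\Omega:=\sum_aF_aF_a^\dagger$.
\end{definition}

Since $\|F_a\|\ge1$, the width is at least one. Any set $\calA$ of $R$ non-identity Pauli strings, together with $\sigma=I/d$, is a frame of width $R$. When we work with a general frame, $H$, $\calD$ and $K$ refer to a representation \eqref{eq:L} whose jump operators lie in the span of the $F_a$. For a Pauli frame this is the traceless representation.

Fix parameters $c,s$ with
\begin{equation}\label{eq:params}
0\le c<1,\qquad s\ge c^2,\qquad (s-c)\kappa\le1-c,
\end{equation}
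and put $\alpha:=\sqrt{1-c}$. They will be the rates at which $H$ and $\calD$ act.

\paragraph{Encoding.}
The input is in a register $\mathsf A$. Prepare a purification $\ket\Phi_{\mathsf{BB}'}$ of $\sigma$ and a control qubit $\sqrt c\,\ket1+\alpha\ket0$. Swap $\mathsf A$ and $\mathsf B$ if the control is $1$, query the device on $\mathsf B$, and repeat the controlled swap. An operator $X$ applied in place of the query produces
\[
W(X)\psi=\sqrt c\,\ket1\ket\Phi\otimes X\psi+\alpha\,\ket0(X\otimes I)\ket\Phi\otimes\psi .
\]
In particular,
\begin{equation}\label{eq:compress}
W(I)^\dagger W(X)=cX+(1-c)\Tr(\sigma X)\,I .
\end{equation}
The ancilla vectors
\[
\ket o:=(\sqrt c\,\ket1+\alpha\ket0)\ket\Phi,\qquad
\ket*:=(\alpha\ket1-\sqrt c\,\ket0)\ket\Phi,\qquad
\ket{e_a}:=\ket0(F_a\otimes I)\ket\Phi
\]
are orthonormal. We have $W(I)\psi=\ket o\psi$. For $L=\sum_a\ell_aF_a$, with $\ket\ell:=\sum_a\ell_a\ket{e_a}$, we have
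\begin{equation}\label{eq:WL}
W(L)\psi=c\,\ket oL\psi+\sqrt{c-c^2}\,\ket*L\psi+\alpha\,\ket\ell\psi .
\end{equation}
The middle term is the harmful one. Its weight is of order $c$, the same order as the signal.

\paragraph{Recovery.}
Let $\mathcal V:=\operatorname{span}\{\ket{e_a}\}\otimes\C^d$ and define $\bF:=\sum_a\bra{e_a}\otimes F_a$ as a map from $\mathcal V$ to $\C^d$. Then $\bF\ket\ell\psi=L\psi$ and $\bF\bF^\dagger=\Omega$. By \eqref{eq:params}, the operator
\[
Y:=\big(\alpha^2I+(c-s)\bF^\dagger\bF\big)^{1/2}
\]
on $\mathcal V$ is well defined. The two linear maps
\begin{equation}\label{eq:twomaps}
v\mapsto\sqrt{c-c^2}\,\ket*\bF v+\alpha v,
\qquad\quad
v\mapsto\sqrt{s-c^2}\,\ket*\bF v+Yv
\end{equation}
have the same Gram operator, namely $\alpha^2I+(c-c^2)\bF^\dagger\bF$. Hence some unitary on $(\ket*\otimes\C^d)\oplus\mathcal V$ takes the first map to the second. Extend it by the identity and call it $U_{\rm rec}$. It fixes every vector $\ket o\psi$, and it depends only on the frame and on $c,s$. The step ends by applying $U_{\rm rec}$ and discarding the ancillas.

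Let $\calM(\calE)$ be the map on $\mathsf A$ obtained when the query is a superoperator $\calE$. It is linear in $\calE$, and $\calM(\calI)=\calI$.

\begin{lemma}[Effective generator]\label{lem:effective}
If the jump operators of $\calL$ lie in the span of the frame, then
\[
\calM(\calL)=-ic[H,\cdot]+s\calD+\calD_{\rm res},
\]
where $\calD_{\rm res}$ is a dissipator with jump rate at most $\kappa(c-s)^2\|K\|/(1-c)$.
\end{lemma}

\begin{proof}
Write $\calL(\rho)=G\rho+\rho G^\dagger+\sum_jL_j\rho L_j^\dagger$ with $G=-iH-K/2$. Since $U_{\rm rec}W(I)=W(I)=\ket o\otimes I$, the image of the map $\rho\mapsto G\rho$ under $\calM$ is $\rho\mapsto W(I)^\dagger W(G)\rho$. By \eqref{eq:compress}, the first two terms of $\calL$ contribute
\begin{equation}\label{eq:nojump}
-ic[H,\rho]-\tfrac c2\{K,\rho\}-(1-c)\Tr(\sigma K)\rho .
\end{equation}

For the jump terms, define the real function
\[
g(y):=\frac{c-s}{\alpha+\sqrt{\alpha^2+(c-s)y}},\qquad 0\le y\le\kappa .
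\]
It satisfies $\alpha+yg(y)=\sqrt{\alpha^2+(c-s)y}$, so $Y=\alpha I+\bF^\dagger g(\Omega)\bF$. Write $L_j=\sum_a\ell_{ja}F_a$ and set $E_{ja}:=F_a^\dagger g(\Omega)L_j$. Equations \eqref{eq:WL} and \eqref{eq:twomaps} give
\[
U_{\rm rec}W(L_j)=c\,\ket o\otimes L_j+\sqrt{s-c^2}\,\ket*\otimes L_j+\sum_a\ket{e_a}\otimes(\alpha\ell_{ja}I+E_{ja}).
\]
The operator $\sum_a\overline{\ell_{ja}}E_{ja}=L_j^\dagger g(\Omega)L_j$ is Hermitian. After the ancillas are traced out, the $j$th jump therefore contributes
\begin{equation}\label{eq:jump}
sL_j\rho L_j^\dagger+\sum_aE_{ja}\rho E_{ja}^\dagger+\alpha\{L_j^\dagger g(\Omega)L_j,\rho\}+\alpha^2\sum_a|\ell_{ja}|^2\rho .
\end{equation}
Adding \eqref{eq:nojump} and \eqref{eq:jump}, we obtain
\[
\calM(\calL)(\rho)=-ic[H,\rho]+s\sum_jL_j\rho L_j^\dagger+\sum_{j,a}E_{ja}\rho E_{ja}^\dagger+\{Z,\rho\}
\]
for a Hermitian operator $Z$. The left side has trace zero for every $\rho$, which forces $Z=-\frac12(sK+\sum_{j,a}E_{ja}^\dagger E_{ja})$. Thus the formula holds with $\calD_{\rm res}$ the dissipator of the $E_{ja}$. Finally, $|g|\le|c-s|/\alpha$ gives
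\[
\sum_{j,a}E_{ja}^\dagger E_{ja}=\sum_jL_j^\dagger\,g(\Omega)\,\Omega\,g(\Omega)\,L_j\preceq\frac{\kappa(c-s)^2}{1-c}\,K . \qedhere
\]
\end{proof}

For Pauli frames the recovery is a rotation in a single plane.

\begin{lemma}[Circuit for Pauli frames]\label{lem:circuit}
For a frame of $R$ Pauli strings, one step can be implemented with $O(n)$ ancillas and $O(nR)$ one- and two-qubit gates.
\end{lemma}

\begin{proof}
The encoding takes $O(n)$ gates. So does the change of basis $(P\otimes I)\ket\Phi\mapsto\ket P$ on $\mathsf{BB}'$, and so does the unitary $\mathrm{SEL}:=\sum_P\ket P\bra P\otimes P$ acting on $\mathsf{BB}'\mathsf A$. The latter acts trivially when the ancilla is $\ket o$ or $\ket*$.

Let $\ket+:=R^{-1/2}\sum_a\ket{e_a}$. On $\mathcal V$ we have $\bF=\sqrt R\,(\bra+\otimes I)\,\mathrm{SEL}$. Let $O$ be the real rotation of the plane spanned by $\ket*$ and $\ket+$ that maps
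\[
\big(\sqrt{c-c^2},\ \alpha/\sqrt R\big)\ \longmapsto\ \big(\sqrt{s-c^2},\ \sqrt{\alpha^2/R+c-s}\big).
\]
Since $\bF^\dagger\bF/R$ is the projector $\mathrm{SEL}(\ket+\bra+\otimes I)\mathrm{SEL}$, the unitary $\mathrm{SEL}\cdot O\cdot\mathrm{SEL}$ takes the first map in \eqref{eq:twomaps} to the second. We may use it as $U_{\rm rec}$.

The rotation $O$ is a product of two reflections. Each is a reflection in a state with at most $R+2$ nonzero amplitudes on $2n+1$ qubits. Such a state can be prepared with $O(nR)$ gates \cite{GH21}.
\end{proof}

\section{Removal of dissipation}

\subsection{Implementation of the effective evolution}

\begin{lemma}\label{lem:trotter}
Let $\calM(\calE)=\calC_2\circ(\calE\otimes\calI)\circ\calC_1$ for fixed channels $\calC_1,\calC_2$. Suppose that $\calM(\calI)=\calI$, that $\calM(\calL)$ is a Lindbladian, and that $\|\calL\|_\diamond\le\Lambda$. Then $\calM(e^{T\calL/Q})^Q$ implements $e^{T\calM(\calL)}$ with error $\Lambda^2T^2/(2Q)$.
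\end{lemma}

\begin{proof}
The map $\calM$ does not increase the diamond norm. Put $\tau=T/Q$. By \eqref{eq:basic}, both $\calM(e^{\tau\calL})$ and $e^{\tau\calM(\calL)}$ are within $\tau^2\Lambda^2/2$ of $\calI+\tau\calM(\calL)$ in diamond norm. Both are channels, so the errors of the $Q$ steps add.
\end{proof}

\subsection{Removal algorithm}

\noindent\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
\textbf{Algorithm description.}

\smallskip
\textit{Inputs:} access to $e^{\tau\calL}$; a register $\mathsf A$; a time $t>0$; an error $\delta\in(0,1)$; weights $x,y\in[0,1]$.

\textit{Promises:} the jump operators lie in the span of a given frame of width $\kappa$; $\|K\|\le\Gamma$; $\|\calL\|_\diamond\le\Lambda$.

\textit{Output:} the register $\mathsf A$.
\begin{enumerate}
\item Set $S=6\kappa\max\{1,\Gamma t/\delta\}$, \ $T=St$, \ $Q=\lceil\Lambda^2T^2/\delta\rceil$, \ $c=x/S$, \ $s=c^2+y/S$.
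\item Repeat $Q$ times:
\begin{enumerate}
\item Prepare $\ket\Phi_{\mathsf{BB}'}$ and the control qubit $\sqrt c\,\ket1+\sqrt{1-c}\,\ket0$.
\item Apply the controlled swap of $\mathsf A$ and $\mathsf B$, then $e^{T\calL/Q}$ on $\mathsf B$, then the controlled swap.
\item Apply $U_{\rm rec}$ and discard the control qubit and $\mathsf{BB}'$.
\end{enumerate}
\end{enumerate}
\end{minipage}}

\begin{theorem}[Removal of dissipation]\label{thm:main}
Under the stated promises, the algorithm implements $e^{t(-ix[H,\cdot]+y\calD)}$ with error $\delta$. It uses total evolution time
\[
T=6\kappa t\max\{1,\Gamma t/\delta\}
\]
and $\lceil\Lambda^2T^2/\delta\rceil$ queries. If $\calD$ is supported on a given set of $R$ Pauli strings, then we may take $\kappa=R$, and each query is accompanied by $O(nR)$ gates.
\end{theorem}

\begin{proof}
Both $c-c^2$ and $y/S$ lie in $[0,1/S]$, so $|c-s|\le1/S$. Since $S\ge6\kappa\ge6$, the conditions \eqref{eq:params} hold and $1-c\ge1/2$. By Lemma \ref{lem:effective},
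\[
T\calM(\calL)=t\big(-ix[H,\cdot]+y\calD\big)+T\big(c^2\calD+\calD_{\rm res}\big).
\]
The dissipator $c^2\calD+\calD_{\rm res}$ has jump rate at most $(1+2\kappa)\Gamma/S^2\le3\kappa\Gamma/S^2$. By \eqref{eq:basic}, the channel $e^{T\calM(\calL)}$ implements the target with error
\[
T\cdot\frac{3\kappa\Gamma}{S^2}=\frac{3\kappa\Gamma t}{S}\le\frac\delta2 .
\]
Lemma \ref{lem:trotter} adds at most $\delta/2$. The gate count is Lemma \ref{lem:circuit}.
\end{proof}

Take $(x,y)=(1,0)$. If $\Gamma t\le\delta$, then by \eqref{eq:basic} the single query $e^{t\calL}$ already implements $e^{-iHt}$ with error $\delta$. Otherwise $T=6R\Gamma t^2/\delta$. This proves the upper bound of Theorem \ref{thm:informal}. Corollary \ref{cor:algorithms} follows by implementing each call of duration $t_i$ with error $\delta t_i/t$.

If the dissipator is known, we can adapt the decoy to it and dispense with locality.

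\begin{corollary}\label{cor:known}
Let $\calD$ be a known dissipator with $r$ jump operators and jump rate at most $\Gamma$, and let $\Gamma t\ge\delta$. For unknown $H$ with a known bound on its norm, $e^{-iHt}$ can be implemented with error $\delta$ in total evolution time at most $24r^2\Gamma t^2/\delta$.
\end{corollary}

\begin{proof}
We choose $\sigma$ by the optimal-design argument of Kiefer and Wolfowitz \cite{KW60}. We may assume $\calD\ne0$. Let $X_0,\ldots,X_R$ be a basis of $\operatorname{span}\{I,L_1,\ldots,L_r\}$, so $1\le R\le r$. Choose $\sigma$ to maximize the determinant of the matrix $\mathsf G(\sigma)_{ab}:=\Tr(\sigma X_a^\dagger X_b)$. The maximum is positive, because the value at $I/d$ is positive. A change of basis only rescales the determinant. We may therefore use a basis $I,F_1,\ldots,F_R$ with $\mathsf G(\sigma)=I$, and then $\sigma,F_1,\ldots,F_R$ is a frame.

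For every state $\rho$, the derivative of $\log\det\mathsf G((1-u)\sigma+u\rho)$ at $u=0$ is $\Tr\mathsf G(\rho)-(R+1)$. It is nonpositive, so $\sum_aF_a^\dagger F_a\preceq RI$. Hence $\kappa\le\sum_a\|F_a\|^2\le r^2$.

The operators $L_j':=L_j-\Tr(\sigma L_j)I$ lie in the span of the frame. Since $\sum_j|\Tr(\sigma L_j)|^2\le\Gamma$, their dissipator $\calD'$ has jump rate at most $4\Gamma$. Moreover $\calD=\calD'-i[H',\cdot]$ for a known Hermitian $H'$. Following a query of duration $\tau$ by $e^{i\tau H'}$ gives $e^{\tau(-i[H,\cdot]+\calD')}+O(\tau^2)$. Apply Theorem \ref{thm:main} to this generator, with $Q$ large enough that all discretization errors sum to at most $\delta/2$.
\end{proof}

\subsection{High-weight terms and Boolean oracles}

We now remove the noise completely from the terms of $H$ that are not products of two errors. Let $H_\perp$ be the sum of the Pauli terms of $H$ outside $\calA^2$.

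\begin{theorem}\label{thm:linear}
Let $\calD$ be supported on a given set $\calA$, and let $\|\calL\|_\diamond\le\Lambda$. For every $\delta>0$, the unitary $e^{-iH_\perp t}$ can be implemented with error $\delta$ using total evolution time $T=|\calA^2|\,t$ and $\lceil\Lambda^2T^2/\delta\rceil$ queries.
\end{theorem}

\begin{proof}
Put $c=1/|\calA^2|$ and define, for $U\in\calP_n$,
\[
w(U):=c\,\ind[U=I]+4^{-n}\Big(1-c\sum_{P\in\calA^2}\chi(P,U)\Big)\ \ge0 .
\]
Its Fourier coefficients are
\[
\widehat w(P):=\sum_Uw(U)\chi(P,U)=c+\ind[P=I]-c\,\ind[P\in\calA^2].
\]
They equal $1$ at the identity, $0$ on the rest of $\calA^2$, and $c$ elsewhere. In particular, $w$ is a probability distribution.

Prepare an ancilla $\sum_U\sqrt{w(U)}\ket U$. Apply $U$ to the input, controlled on the ancilla, before and after the query. A Pauli string $P$ in place of the query then produces $\ket{w_P}\otimes P$, where
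\[
\ket{w_P}:=\sum_U\sqrt{w(U)}\,\chi(P,U)\ket U,\qquad\langle w_P|w_{P'}\rangle=\widehat w(PP'),
\]
and the phase of $PP'$ is ignored. The vectors $\ket{w_P}$ with $P\in\calA\cup\{I\}$ are thus orthonormal. For each $P\in\calA$, apply $P$ controlled on the ancilla state $\ket{w_P}$. Then discard the ancilla.

Call the resulting map $\calM$. It satisfies $\calM(\calI)=\calI$. As in Lemma \ref{lem:effective}, it sends left multiplication by $P$ to left multiplication by $\widehat w(P)P$, and likewise on the right. Therefore $H$ becomes $cH_\perp$ plus a scalar. The operator $K$ lies in the span of $\calA^2$ and becomes a scalar. A jump $\sum_{P\in\calA}\ell_PP$ becomes $\sum_P\ell_P\ket{w_P}\otimes I$ and contributes a multiple of $\rho$. All multiples of $\rho$ cancel, because $\calM(\calL)(\rho)$ is traceless. Hence $\calM(\calL)=-ic[H_\perp,\cdot]$, and Lemma \ref{lem:trotter} completes the proof.
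\end{proof}

For $f:\{0,1\}^n\to\{0,1\}$ with $f(0)=0$, let $H_f:=\sum_zf(z)\ket z\bra z$ and $O_f:=e^{-i\pi H_f}$. The usual oracle for a function $h$, with a response bit $b$, is the case $f(z',b)=b\,h(z')$.

\begin{corollary}\label{cor:boolean}
Fix $k$. Let $\calL=-i[H_f,\cdot]+\calD$, where $\calD$ is an unknown $k$-local dissipator with jump rate at most $\Gamma$, which may depend on $f$. Any algorithm making $1\le q\le2^n$ calls to $O_f$ can be simulated with error $1/10$ in total evolution time $n^{O(k)}(q+\Gamma)$.
\end{corollary}

\begin{proof}
We may take $\Lambda=2+2\Gamma$. View diagonal operators as functions of $z$. Then $f=H_\perp+p$, where $p$ is a polynomial of degree at most $2k$. Let $\mathcal B$ be the set of strings of Hamming weight at most $2k$. The Fourier coefficients of $f$ are at most one in modulus, so $\|H_\perp\|\le|\mathcal B|+1$. We first calibrate $p$.

For each nonzero $z\in\mathcal B$, apply Theorem \ref{thm:main} with $t=\pi$ and $\delta=1/10$ to $(\ket0+\ket z)/\sqrt2$. Measuring the relative sign gives $f(z)$ with probability at least $9/10$. Majority voting finds all these values, with failure probability $1/100$, in time $n^{O(k)}(1+\Gamma)$.

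Next estimate each difference $H_\perp(z)-H_\perp(0)$, $z\in\mathcal B$, to precision $\eta:=1/(1000\cdot4^k|\mathcal B|q)$. We use robust phase estimation \cite{KLY15}, which measures the relative phase of the same superposition to constant precision at doubling evolution times, from $\Theta(1/|\mathcal B|)$ up to $\Theta(1/\eta)$. Theorem \ref{thm:linear} supplies these evolutions with negligible error. This stage takes time $n^{O(k)}q$ and fails with probability at most $1/100$.

We now know $p-p(0)$ on $\mathcal B$ to within $\eta$. By M\"obius inversion, each of its $|\mathcal B|$ monomial coefficients is a signed sum of at most $4^k$ of these values. We thus obtain a polynomial $\widehat p$ that is within $1/(1000q)$ of $p-p(0)$ everywhere. Up to a global phase, $e^{-i\pi\widehat p}e^{-i\pi H_\perp}$ is within $\pi/(1000q)$ of $O_f$ in operator norm. Use this product for each call, implementing its second factor by Theorem \ref{thm:linear} with error $1/(100q)$. Each call takes time $O(n^{2k})$, and the errors sum to less than $1/10$.
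\end{proof}

\section{Lower bounds}

\subsection{Counting jumps}

We prove one lemma that covers both known and unknown noise. Consider jump operators that depend on a phase,
\begin{equation}\label{eq:family}
L_j(\phi)=A_j+e^{i\phi}B_j,\qquad\text{where}\quad\sum_jA_j^\dagger B_j=0 .
\end{equation}
Let $\calD_\phi$ be their dissipator. Put $M:=\sum_jB_j^\dagger B_j$, and let $\Delta$ be the difference between the largest and smallest eigenvalues of $M$. Note that $K=\sum_jA_j^\dagger A_j+M$ does not depend on $\phi$.

Fix a protocol of total time $T$ and an input vector $\psi_0$. Run the protocol on $\psi_0$ with generator $\calD_\phi$, that is, with $H=0$. Let $\sigma_\phi$ be the state of the queried register, averaged over the time $T$ that it spends in the device.

\begin{lemma}[Counting lemma]\label{lem:count}
Let $0<\delta\le10^{-3}$ and $t\Delta\ge1000\delta$, and put $\lambda:=500\delta/(t\Delta)$. Suppose that for every $\phi$ and both $H\in\{0,\lambda M\}$, the protocol implements $e^{-iHt}$ with error $\delta$ from the generator $-i[H,\cdot]+\calD_\phi$. Then, for uniformly random $\phi$,
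\[
\mu:=T\,\EE_\phi\Tr(\sigma_\phi M)\ \ge\ \frac{t^2\Delta^2}{10^6\,\delta}.
\]
\end{lemma}

\begin{proof}
Put $b:=\mu+\delta$. We will derive a contradiction from the assumption
\begin{equation}\label{eq:assume}
\lambda^2<\frac{\delta}{2b}.
\end{equation}
This suffices. Its negation says $\mu+\delta\ge2t^2\Delta^2/(10^6\delta)$, and $\delta\le t^2\Delta^2/(10^6\delta)$ by hypothesis.

\paragraph{A dilation with a counter.}
Round the query durations to multiples of a small $\tau$ and cut them into slices of length $\tau$. Give each slice a fresh environment with basis $\ket0,\ket1,\ldots$. Add one counter register $\ell^2(\mathbb Z)$, initially zero, with position operator $N$ and upward shift $\Sigma$. Replace each slice by $W_H:=W_H^{\rm stay}+W^{\rm up}$, where
\[
W_H^{\rm stay}:=e^{-i\tau H}\sqrt{I-\tau K}\otimes\ket0+\sqrt\tau\sum_{j\ge1}A_j\otimes\ket j,
\qquad
W^{\rm up}:=\sqrt\tau\sum_{j\ge1}B_j\Sigma\otimes\ket j .
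\]
By \eqref{eq:family},
\begin{equation}\label{eq:orth}
(W_H^{\rm stay})^\dagger W^{\rm up}=0,\qquad
(W^{\rm up})^\dagger W^{\rm up}=\tau M,\qquad
(W_H^{\rm stay})^\dagger W_H^{\rm stay}=I-\tau M ,
\end{equation}
so $W_H$ is an isometry. Dilate the other operations of the protocol as well. We obtain an isometry $V_H$ from the input to the output and an environment that includes the counter.

In the Fourier basis of the counter, $\Sigma$ is multiplication by $e^{i\phi}$ and the initial state is uniform in $\phi$. For fixed $\phi$, a slice differs from the true evolution by $O(\tau^2)$. Tracing out the environment therefore gives the output channel of the protocol averaged over $\phi$, up to $O(\tau)$. Denote this channel by $\calC_H$. It implements $U_H:=e^{-iHt}$ with error $\delta+O(\tau)$.

From now on we omit additive terms that vanish as $\tau\to0$. This is harmless: all quantities that multiply them are bounded uniformly in $\tau$, and both \eqref{eq:assume} and the final contradiction are strict.

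Let $\Pi_i:=\ind[N\ge i]$ for $i\ge1$. Let $\Psi_u$ be the global state just before slice $u$, and $\Psi$ the final state. We have $\Pi_iW_H=W_H^{\rm stay}\Pi_i+W^{\rm up}\ind[N\ge i-1]$, so \eqref{eq:orth} gives
\begin{equation}\label{eq:flux}
\|\Pi_i\Psi\|^2=\tau\sum_u\bra{\Psi_u}M\,\ind[N=i-1]\ket{\Psi_u}.
\end{equation}
In particular, the numbers $p_i:=\|\Pi_iV_0\psi_0\|^2$ sum to $\mu$.

\paragraph{The count is almost independent of the input.}
Define the environment vector $\eta_H:=(\bra{U_H\psi_0}\otimes I)V_H\psi_0$, which has norm at most one. For every unit vector $\psi$,
\[
\langle U_H\psi\otimes\eta_H\,|\,V_H\psi\rangle=\bra{U_H\psi}\,\calC_H(\ket\psi\bra{\psi_0})\,\ket{U_H\psi_0}.
\]
The right side is within $2\delta$ of $1$, by the diamond-norm guarantee. Hence
\begin{equation}\label{eq:correct}
\dist(U_H\psi\otimes\eta_H,\,V_H\psi)\le\sqrt{2\delta}.
\end{equation}
It follows that $\|V_0\psi-\psi\otimes\eta_0\|\le2\sqrt\delta$. Since $\|\Pi_i\eta_0\|\le\sqrt{p_i}$, we get $\|\Pi_iV_0\psi\|\le\sqrt{p_i}+2\sqrt\delta$.

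Let $n_0$ be the least $i\ge1$ with $p_i\le\delta$. Then $(n_0-1)\delta\le\mu$. For $i<n_0$ we have $\|\Pi_iV_0\psi\|^2\le9p_i$. Thus, for every $\psi$,
\begin{equation}\label{eq:quantile}
n_0\le\frac b\delta,\qquad
\|\Pi_{n_0}V_0\psi\|\le3\sqrt\delta,\qquad
\nu:=\sum_{i=1}^{n_0}\|\Pi_iV_0\psi\|^2\le9b .
\end{equation}

\paragraph{A stopped perturbation.}
Let $\Pi_<:=I-\Pi_{n_0}$ and define a modified slice
\[
\widetilde W:=\big(W_{\lambda M}^{\rm stay}+e^{i\lambda}W^{\rm up}\big)\Pi_<+W_0\,\Pi_{n_0}.
\]
It applies the Hamiltonian $\lambda M$, together with a compensating phase for each counted jump, until the counter reaches $n_0$. By \eqref{eq:orth}, the operator
\begin{align*}
W_0^\dagger\big(W_{\lambda M}^{\rm stay}+e^{i\lambda}W^{\rm up}\big)
&=\sqrt{I-\tau K}\,e^{-i\tau\lambda M}\sqrt{I-\tau K}+\tau(K-M)+\tau e^{i\lambda}M\\
&=I+\tau(e^{i\lambda}-1-i\lambda)M+O(\tau^2)
\end{align*}
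acts trivially on the counter. Hence $\widetilde W$ is an isometry, and
\begin{equation}\label{eq:overlapstep}
W_0^\dagger\widetilde W=I+\tau(e^{i\lambda}-1-i\lambda)M\Pi_<+O(\tau^2).
\end{equation}
Its parts that preserve and raise the counter again satisfy \eqref{eq:orth}, so \eqref{eq:flux} holds for the modified process too.

Fix an input $\psi$. Let $\Psi_u,\Psi$ be the states of the run with slices $W_0$, and $\widetilde\Psi_u,\widetilde\Psi$ those of the run with slices $\widetilde W$. Put $\widetilde\nu:=\sum_{i=1}^{n_0}\|\Pi_i\widetilde\Psi\|^2$. By \eqref{eq:flux},
\[
\nu=\tau\sum_u\bra{\Psi_u}M\Pi_<\ket{\Psi_u},\qquad
\widetilde\nu=\tau\sum_u\bra{\widetilde\Psi_u}M\Pi_<\ket{\widetilde\Psi_u}.
\]
The operations between slices preserve the overlap of the two runs. Sum \eqref{eq:overlapstep} over the slices, and use $|e^{i\lambda}-1-i\lambda|\le\lambda^2/2$ and Cauchy--Schwarz. This gives
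\begin{equation}\label{eq:overlap}
\dist(\Psi,\widetilde\Psi)^2\le\frac{\lambda^2}{2}\sqrt{\nu\widetilde\nu}.
\end{equation}
Combining \eqref{eq:assume}, \eqref{eq:quantile} and \eqref{eq:overlap},
\[
\widetilde\nu\le2\nu+2n_0\|\Psi-\widetilde\Psi\|^2\le2\nu+2n_0\lambda^2\sqrt{\nu\widetilde\nu}\le18b+3\sqrt{b\widetilde\nu}.
\]
Therefore $\widetilde\nu\le36b$. Substituting this into \eqref{eq:overlap} and using \eqref{eq:quantile} once more, we find
\begin{equation}\label{eq:close}
\dist(\Psi,\widetilde\Psi)\le\tfrac32\sqrt{2\delta},\qquad
\|\Psi-\widetilde\Psi\|\le3\sqrt\delta,\qquad
\|\Pi_{n_0}\widetilde\Psi\|\le6\sqrt\delta .
\end{equation}

Now let $\Psi':=e^{i\lambda N}V_{\lambda M}\psi$. The counter never decreases, so $\Pi_<\widetilde\Psi=\Pi_<\Psi'$. Both are unit vectors, so their components with $N\ge n_0$ have equal norm. Consequently
\begin{equation}\label{eq:unstop}
\dist(\widetilde\Psi,\Psi')^2\le2\|\Pi_{n_0}\widetilde\Psi\|^2\le72\delta .
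\end{equation}

\paragraph{Comparing two eigenvectors.}
Take $\psi$ to be an eigenvector of $M$ with eigenvalue $\omega$, and consider the chain
\[
\psi\otimes\eta_0,\qquad\Psi,\qquad\widetilde\Psi,\qquad\Psi',\qquad e^{-i\lambda t\omega}\,\psi\otimes e^{i\lambda N}\eta_{\lambda M}.
\]
By \eqref{eq:correct}, \eqref{eq:close} and \eqref{eq:unstop}, the four consecutive distances are at most $1$, $\frac32$, $6$ and $1$ times $\sqrt{2\delta}$. Lemma \ref{lem:triangle} gives
\[
\big|e^{i\lambda t\omega}-\bra{\eta_0}e^{i\lambda N}\ket{\eta_{\lambda M}}\big|\le2(9.5)^2\delta<181\delta .
\]
The inner product does not depend on $\psi$. Applying the bound to the two extreme eigenvalues yields $|e^{i\lambda t\Delta}-1|\le362\delta$. But $\lambda t\Delta=500\delta\le1/2$, so $|e^{i\lambda t\Delta}-1|=2\sin(250\delta)>490\delta$. This is the desired contradiction.
\end{proof}

\subsection{Optimality for local dissipation}

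\begin{theorem}\label{thm:lower}
Let $\calD$ be a fixed dissipator whose jump operators include $\sqrt\gamma\,P$ for $m\ge2$ distinct non-identity strings $P\in\{I,Z\}^{\otimes n}$. Let $0<\delta\le10^{-3}$ and $m\gamma t\ge2000\delta$. Any protocol that implements $e^{-iHt}$ with error $\delta$, for all diagonal $H$ with $\|H\|\le1/t$, has
\[
T\ge\frac{m^2\gamma t^2}{4\cdot10^6\,\delta}.
\]
\end{theorem}

\begin{proof}
For $z\in\{0,1\}^n$, define
\[
B_z:=\sqrt{\gamma/m}\,\sum_P\bra zP\ket z\,P,\qquad M_z:=B_z^2,
\]
where the sum is over the $m$ given strings. The coefficients $\bra zP\ket z/\sqrt m$ form a unit vector. So $\calD$ has a representation in which $B_z$ is the first jump operator. Multiplying that operator by $e^{i\phi}$ gives a family \eqref{eq:family} with $M=M_z$ and $\calD_\phi=\calD$. The state $\sigma_\phi=:\sigma$ depends on neither $\phi$ nor $z$.

The largest eigenvalue of $M_z$ is $m\gamma$, attained at $\ket z$, and its mean eigenvalue is $\gamma$. Thus $\Delta\ge(m-1)\gamma\ge m\gamma/2$. It follows that $t\Delta\ge1000\delta$ and $\|\lambda M_z\|\le1000\delta/t\le1/t$. Lemma \ref{lem:count} gives
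\[
T\Tr(\sigma M_z)\ge\frac{m^2\gamma^2t^2}{4\cdot10^6\,\delta}\qquad\text{for every }z.
\]
The average of $M_z$ over $z$ is $\gamma I$. Averaging the inequality proves the theorem.
\end{proof}

Taking all $m=\binom nk$ strings of weight $k$ in $\{I,Z\}^{\otimes n}$, with $\gamma=\Gamma/m$ and no other jumps, gives $T=\Omega(n^k\Gamma t^2/\delta)$. This completes the proof of Theorem \ref{thm:informal}. The hard Hamiltonians have weight at most $2k$, as Theorem \ref{thm:linear} leads one to expect. Taking the $n$ operators $Z_i$ gives the bound $\Omega(n^2\gamma t^2/\delta)$ for independent dephasing or depolarizing noise.

\subsection{An unknown nonlocal jump operator}

For a vector of phases $\varphi=(\varphi_z)$ indexed by $z\in\{0,1\}^{n-1}$, let
\[
L_\varphi:=\sqrt\Gamma\;Z\otimes\sum_ze^{i\varphi_z}\ket z\bra z .
\]
This operator is traceless, and its dissipator has jump rate $\Gamma$.

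\begin{theorem}\label{thm:unknown}
Let $n\ge2$, $0<\delta\le10^{-3}$ and $\Gamma t\ge1000\delta$. Suppose that a protocol implements $e^{-iHt}$ with error $\delta$, for all diagonal $H$ with $\|H\|\le1/t$ and every dissipator with the single jump operator $L_\varphi$. Then
\[
T\ge\frac{2^{n-1}\Gamma t^2}{10^6\,\delta}.
\]
\end{theorem}

\begin{proof}
Fix $z$ and all phases other than $\varphi_z$. As a function of $\varphi_z$, the operator $L_\varphi$ has the form \eqref{eq:family} with $B=\sqrt\Gamma\,Z\otimes\ket z\bra z$. Here $M=M_z:=\Gamma\,I\otimes\ket z\bra z$, so $\Delta=\Gamma$ and $\|\lambda M_z\|\le1/t$. Apply Lemma \ref{lem:count} and then average over the other phases. This gives
\[
T\,\EE_\varphi\Tr(\sigma_\varphi M_z)\ge\frac{\Gamma^2t^2}{10^6\,\delta}\qquad\text{for every }z.
\]
Sum over $z$ and use $\sum_zM_z=\Gamma I$.
\end{proof}

This bound is tight up to a constant, since all the $L_\varphi$ lie in the span of $2^{n-1}$ Pauli strings and Theorem \ref{thm:main} applies. If $\varphi$ is known, then $I/d$ and $L_\varphi/\sqrt\Gamma$ form a frame of width one, and time $6\Gamma t^2/\delta$ suffices. For this family, knowing the jump operator saves a factor of order $2^n$.

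\end{document}
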